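# A Sharp Gain Threshold for QP Based Constrained Training with Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic program based gradient descent (QPGD) trains a network under an inequality constraint by following a mixture of the objective and constraint gradients. Its convergence theorem, due to Williams, Leon and Scheinker, covers plain gradient steps. In practice the mixed gradient is passed to Adam, and its multiplier may be clipped. We determine, up to constant factors, how large the barrier gain must be for this practical scheme to converge. With $n$ parameters, Adam's stabilizing constant $1/\tau$ and clipping level $\Lambda\le\infty$, the threshold has order
$$\min\{n,\ \tau^2,\ \Lambda\sqrt n,\ \sqrt{\Lambda^3\tau}\}.$$
Above the threshold, unmodified Adam with any momentum parameters and a small learning rate converges to the set of KKT points. For analytic losses it converges to a single KKT point. Below the threshold, we construct problems on which it circles forever at every small learning rate. Without adaptive scaling the threshold is zero, and we recover the QPGD theorem, now with several constraints and any number of stationary points.

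## 1. Introduction

Williams et al. (2024) pose the training of a physics-informed neural network (PINN) as a constrained problem: the physics loss is minimized while the data loss is kept below the noise level. Their method, QPGD, corrects the gradient with a control barrier function quadratic program (QP) (Ames et al., 2017). Their main theorem, given with a proof sketch, asserts semiglobal convergence for one constraint and a unique solution. Their experiments use a different algorithm, Adam (Kingma and Ba, 2015) driven by the corrected gradient. They leave momentum, RMSProp scaling, stationary points and multiple constraints to future work, and they suggest clipping the multiplier without analyzing it.

We prove a convergence theorem that covers all five features. Adaptive scaling requires a lower bound on the barrier gain, and we show that our bound has the right order in all three parameters. When Adam's stabilizing constant is very small, the required gain is of order $n$. Clipping at a fixed level lowers it to order $\sqrt n$.

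Closely related directions appear as the safe gradient flow (Allibhoy and Cortés, 2024), the dynamic barrier method (Gong et al., 2021) and gradient descent with velocity constraints (Muehlebach and Jordan, 2022). Bolte and Pauwels (2016) prove convergence of the iterates for sequential QP methods on tame problems, without momentum. Muehlebach and Jordan (2023) add momentum by imposing the linearized constraints on the new velocity. Zhang et al. (2025) apply momentum directly to the corrected gradient, and analyze it in continuous time for equality constraints.

The closest guarantees for Adam concern equality constraints and modify the optimizer. Wang et al. (2026) project the scaled momentum onto the tangent space, and they allow stochastic gradients. Lu et al. (2026) train PINNs by feeding a corrected gradient to Adam. They prove a best-iterate bound for a variant that computes the multiplier in Adam's metric and keeps the second moment monotone, assuming bounded iterates and decaying learning rates. They state convergence of the unmodified method as an open problem. Xiao et al. (2026) show that an optimizer can destroy the first-order guarantees of a corrected direction within one step. Our results settle the inequality constrained counterpart of the question of Lu et al., for exact gradients and small learning rates.

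## 2. Problem Statement and Intuition

We study
$$\min_{\theta\in\mathbb R^n} f(\theta)\quad\text{subject to}\quad \theta\in\mathcal S=\{\theta: g_i(\theta)\le0,\ i=1,\dots,p\}.\tag{1}$$
Write $\mathbf g=(g_1,\dots,g_p)$, $g=\max_i g_i$ and $x_+=\max\{x,0\}$. Let $J$ be the Jacobian of $\mathbf g$ and let $L(\theta,\lambda)=f+\lambda^T\mathbf g$. Gradients are taken in $\theta$. A point of $\mathcal S$ is a KKT point if $\nabla L=0$ and $\lambda^T\mathbf g=0$ for some $\lambda\ge0$.

For a gain $c>0$, the mixed gradient is the solution of
$$\min_w\|w-\nabla f(\theta)\|^2\quad\text{subject to}\quad \nabla g_i(\theta)^Tw\ge c\,g_i(\theta)\ \text{ for all } i.\tag{2}$$
To include clipping we pass to the dual. Set
$$\ell_\rho(\theta,\lambda)=L(\theta,\lambda)-\frac{\|\nabla L(\theta,\lambda)\|^2}{2\rho},\qquad \mathcal A_\beta=\{\lambda\ge0:\|\lambda\|_1\le\beta\}.\tag{3}$$
For a clipping level $\Lambda\in(0,\infty]$, define
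$$\alpha(\theta)\in\arg\max_{\lambda\in\mathcal A_\Lambda}\ell_c(\theta,\lambda),\qquad F(\theta)=\nabla f(\theta)+J(\theta)^T\alpha(\theta).\tag{4}$$
If $\Lambda=\infty$ and (2) is feasible, then $\alpha$ exists and $F$ solves (2). For one constraint,
$$\alpha=\min\left\{\Lambda,\ \frac{(cg-\nabla f^T\nabla g)_+}{\|\nabla g\|^2}\right\},\tag{5}$$
with $0/0=0$.

Without clipping, the flow $\dot\theta=-F$ obeys $\dot g_i\le-cg_i$, and the QPGD analysis rests on this inequality. At small learning rates Adam follows a smoothed sign flow instead (compare Ma et al., 2022):
$$\dot\theta=-\sigma(F),\qquad \sigma(w)_j=\frac{w_j}{1+\tau|w_j|}.$$
This flow need not obey the inequality, and the cosine between $\sigma(F)$ and $F$ can be of order $n^{-1/2}$. That would do no harm if $F$ were a gradient. We will see that $F$ is a gradient up to a relative error of order $(1+\|\alpha\|_1)/c$, and that the relevant multipliers have size at most of order $\min\{\Lambda,\sqrt c\}$. Comparing the error with the cosine suggests the threshold.

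## 3. Design and Asymptotic Convergence

Fix $b_1,b_2\in[0,1)$ and $\tau\ge0$, and write $F_t=F(\theta^{(t)})$. With all operations coordinatewise, the update law is
$$\hat m_t=\sum_{s=0}^t\frac{(1-b_1)b_1^{t-s}}{1-b_1^{t+1}}F_s,\qquad \hat v_t=\sum_{s=0}^t\frac{(1-b_2)b_2^{t-s}}{1-b_2^{t+1}}F_s^2,$$
$$\theta^{(t+1)}=\theta^{(t)}-\gamma_tu_t,\qquad u_t=\frac{\hat m_t}{1+\tau\sqrt{\hat v_t}}.\tag{6}$$
For $\tau>0$ this is bias-corrected Adam with stabilizing constant $1/\tau$ and learning rate $\gamma_t/\tau$. For $\tau=b_1=0$, $p=1$ and $\Lambda=\infty$ it is QPGD.

**Assumption 1.** The functions $f$ and $g_i$ have locally Lipschitz gradients.

**Assumption 2.** $g(\theta)\to\infty$ as $\|\theta\|\to\infty$.

**Assumption 3.** For each $\theta$ there is a $d$ with $g_i(\theta)+\nabla g_i(\theta)^Td<0$ for all $i$.

On $\mathcal S$, Assumption 3 is the Mangasarian–Fromovitz condition. For $p=1$ it says that $\nabla g\ne0$ wherever $g\ge0$. Thus our assumptions follow from Assumptions 2–4 of Williams et al. (2024).

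Fix a level $\bar g\ge0$ and let $\Omega=\{g\le\bar g+1\}$. We call $B\ge\bar g+1$ a *data bound* at level $\bar g$ if:

- $\nabla f$ and all $\nabla g_i$ are $B$-Lipschitz on the convex hull of $\Omega$;
- $|f|$, $\|\nabla f\|$ and all $\|\nabla g_i\|$ are at most $B$ on $\Omega$;
- each $\theta\in\Omega$ admits a $d$ with $\|d\|\le B$ and $g_i+\nabla g_i^Td\le-1/B$ for all $i$.

A data bound exists at every level, by compactness. Define
$$\Gamma=\min\{n,\ \tau^2,\ \Lambda\sqrt n,\ \sqrt{\Lambda^3\tau}\},\tag{7}$$
omitting the last two entries if $\Lambda=\infty$.

**Theorem 1.** *For each $B\ge1$ there is a constant $C_B$, depending on $B$ alone, with the following property. Let Assumptions 1–3 hold, with data bound $B$ at level $\bar g$. Let $b_1,b_2\in[0,1)$, $\tau\ge0$, $\Lambda\in[12B^3,\infty]$ and*
$$c>C_B\,\Gamma.$$
*Let $g(\theta^{(0)})\le\bar g$. If both $p>1$ and $\tau>0$, assume also that $\theta^{(0)}\in\mathcal S$ or $\Lambda\le\sqrt c$. Then there are $\gamma^*,C>0$, independent of $\theta^{(0)}$, such that for every schedule with $0<\gamma_t\le\gamma^*$ and $\sum_t\gamma_t=\infty$:*

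1. *The iterates of (6) stay in $\Omega$, and $\sum_t\gamma_t\|F_t\|^2\le C$. For a constant rate $\gamma$ this gives $\min_{t<T}\|F_t\|^2\le C/(\gamma T)$.*
2. *$F_t\to0$, and every limit point is a KKT point. If there are at most countably many KKT points, the iterates converge.*
3. *If $f$ and the $g_i$ are real analytic or semialgebraic, the path of the iterates has finite length and converges to a KKT point.*

The condition on the gain can be improved only by a constant factor.

**Theorem 2.** *There are absolute constants $B_0,\Lambda_0,c_0>0$ with the following property. Let $\Lambda\in[\Lambda_0,\infty]$ and*
$$1\le c\le c_0\,\Gamma.$$
*Then there is a problem on $\mathbb R^n$ with one constraint, satisfying Assumptions 1–3 with data bound $B_0$ at some level $\bar g$, and a compact set $\mathcal T\subset\{g\le\bar g\}$ such that:*

1. *$\mathcal T$ contains a nonempty open set of feasible points and contains no KKT point.*
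2. *For all $b_1,b_2\in[0,1)$ there is a $\gamma^*>0$ such that every run of (6) with $\theta^{(0)}\in\mathcal T$ and $0<\gamma_t\le\gamma^*$ stays in $\mathcal T$.*

Theorem 2 is proved in Section 4 and Theorem 1 in the appendix. The latter proof replaces the exact penalty $f+\beta g_+$ of Williams et al. by the Lyapunov function
$$V(\theta)=\max_{\lambda\in\mathcal A_\beta}\ell_\rho(\theta,\lambda).\tag{8}$$
This construction has classical roots. The function $\ell_\rho$ is the dual penalty of Han and Mangasarian (1983). The function $V$ is the value of a penalized QP subproblem, in the spirit of Fletcher (1973) and of the forward-backward envelope (Stella et al., 2017). Our contribution is to choose $\rho$ and $\beta$ so that $V$ decreases along Adam's direction for every gain down to the order of the true threshold.

**On the QPGD theorem:** If $\tau=0$, then $\Gamma=0$, and Theorem 1 applies to every $c>0$ and every initial point. Williams et al. bound the denominator of (5) below by a small $\epsilon_\alpha$. This changes nothing under their assumptions, because the numerator vanishes wherever $\|\nabla g\|$ is small. So Theorem 1 gives their conclusion whenever the KKT point is unique.

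Their uniqueness hypothesis has to be read in this way. As written, it asks only for a unique minimizer and no other zero of $\nabla f$ in $\mathcal S$. Consider
$$f=-x^2+x/5-4y/3,\qquad g=x^2+y^2-1.$$
Here $\nabla f$ never vanishes. A minimizer has the form $(-\sqrt s,\sqrt{1-s})$, and the resulting objective is strictly convex in $s$, so the minimizer is unique. Yet $(3/5,4/5)$ is a KKT point with multiplier $5/6$, and it is fixed by QPGD at every learning rate.

**On implementation:** Squared losses of tanh and GELU networks are real analytic, although Assumptions 2 and 3 must be checked separately. Pretraining to feasibility, which Williams et al. recommend, supplies the extra hypothesis for several constraints. The constants are not optimized, and $\gamma^*$ depends on the problem and on all parameters of (6). Theorem 2 is a worst-case statement and does not predict failure for a particular network.

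## 4. Case Study: A Trapping Ring Below the Threshold

This section proves Theorem 2. Under Adam, a variable spread over $N$ coordinates can move $\sqrt N$ times faster than a single coordinate. We let two fast variables circle a ring, with the constraint normal close to a slow coordinate. All $O(\cdot)$ constants below are absolute.

**The problem.** For an integer $N\le(n-1)/2$, chosen later, put
$$x=N^{-1/2}\sum_{j=1}^N\theta_j,\qquad y=N^{-1/2}\sum_{j=N+1}^{2N}\theta_j,\qquad z=\theta_n.$$
Let $\zeta$ collect the remaining orthonormal coordinates, and let $(r,\phi)$ be the polar coordinates of $\xi=(x,y)$. The phase $\Psi=2(r-2)^2-\phi$ is defined modulo $2\pi$. For $1\le r\le3$,
$$\nabla\Psi=4(r-2)e_r-e_\phi/r,\qquad 1/3\le\|\nabla\Psi\|\le\sqrt{17}.$$

Let $I=[0,10^{-3}]+2\pi\mathbb Z$. Fix smooth $2\pi$-periodic functions $k\ge0$, $a\ge1$ and $h\ge0$ such that:

- $k=0$ and $a=1$ outside $I$, and $\int_0^{2\pi}kk'/a^2=2\pi$;
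- $h'\le-60$ on $I$, and $h'\le1/24$ everywhere.

To obtain $k$ and $a$, take a bump $k$ and a bump $a-1$ supported where $kk'<0$. The integral equals $\int kk'(a^{-2}-1)>0$, and we rescale $k$. The function $h$ exists because $60\cdot10^{-3}<(2\pi-10^{-3})/24$.

Set $A=\min\{\sqrt c,\Lambda/\Lambda_0\}\ge1$ and $\varepsilon=A/c$, so that $\varepsilon\le A\varepsilon\le1$. Near $U=\{1\le r\le3,\ |z|\le1,\ \|\zeta\|\le1\}$ define
$$g=\varepsilon k+az,\qquad f=A\varepsilon\Big(\Psi-\int_0^\Psi \frac{kk'}{a^2}\Big)-\varepsilon k-\omega z,\qquad \omega=a+\frac{A\varepsilon^2k'\|\nabla\Psi\|^2}{a}.\tag{9}$$
Here $k$, $k'$ and $a$ are evaluated at $\Psi$. The normalization of the integral makes $f$ single-valued.

We extend these functions to $\mathbb R^n$. Take a smooth cutoff $\chi_1(r)\ge0$, supported in $[1/2,4]$ and equal to 1 near $[1,3]$. Take a smooth nondecreasing $\chi_2(z)$, equal to $z$ near $[-1,1]$ and with $\chi_2'=0$ for $|z|\ge2$. Extend $f$ by replacing $z$ with $\chi_2(z)$ and multiplying by $\chi_1$. Extend $g$ by
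$$g=z+P+\tfrac12D^2,\qquad P=\chi_1\,[\varepsilon k+(a-1)\chi_2],\qquad D=(\|\theta\|-r_0)_+,$$
where $r_0\ge4$. Then $\partial_zP\ge0$, and $|P|,\|\nabla P\|\le P_0$ for an absolute constant $P_0$.

We claim that $\|\nabla g\|\ge1/2$ on $\{g\ge-1\}$ for a large absolute $r_0$. If $D\ge P_0+2$, then $\|\nabla g\|\ge1$. Otherwise $g\ge-1$ forces $z\ge-O(1)$, so $\partial_zg\ge1-O(1/r_0)$. This proves the claim.

Take $\bar g=1+P_0$, so that $U\subset\{g\le\bar g\}$. The set $\Omega$ lies in a ball of radius $O(1)$, and both gradients are $O(1)$-Lipschitz. Use $d=0$ where $g<-1$, and $d=-(\bar g+2)\nabla g/\|\nabla g\|^2$ elsewhere in $\Omega$. We obtain Assumptions 1–3 and an absolute data bound $B_0$.

**The mixed gradient.** At $z=0$ in $U$, let $\alpha_0=1+Ak/a^2$. By (9), the $\xi$ and $z$ components of $\nabla f+\alpha_0\nabla g$ are
$$A\varepsilon\nabla\Psi\qquad\text{and}\qquad (Ak-A\varepsilon^2k'\|\nabla\Psi\|^2)/a.$$
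The inner product of this vector with $\nabla g=(\varepsilon k'\nabla\Psi,a)$ is $Ak=cg$. Hence $\alpha_0$ is the unclipped multiplier.

Now let $|z|\le\delta\varepsilon$ with $\delta\le1$. Compared with $z=0$, the numerator in (5) changes by $O(c|z|)=O(\delta A)$. The denominator is at least 1 and changes by $O(\delta)$. So the unclipped multiplier is $\alpha_0+O(\delta A)=O(A)$. Choose an absolute $\Lambda_0\ge12B_0^3$ so that this multiplier is at most $\Lambda_0A\le\Lambda$. Clipping is then inactive, and
$$F_\xi-A\varepsilon\nabla\Psi=-z\nabla\omega+(\alpha-\alpha_0)\varepsilon k'\nabla\Psi+\alpha za'\nabla\Psi=O(\delta A\varepsilon).$$
Fix an absolute $\delta>0$ such that $v=F_\xi/(A\varepsilon)$ satisfies
$$\|v-\nabla\Psi\|\le1/12,\qquad\text{and hence}\qquad\|v\|\ge1/4.\tag{10}$$

**The choice of $N$.** Let $C_1=2(1+\max h)/\delta$ and $N=\lceil(C_1/\varepsilon)^2\rceil$. We have
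$$n\varepsilon^2=\min\Big\{\frac nc,\frac{n\Lambda^2}{\Lambda_0^2c^2}\Big\},\qquad \tau A\varepsilon^2=\min\Big\{\frac\tau{\sqrt c},\frac{\tau\Lambda^3}{\Lambda_0^3c^2}\Big\}.$$
For a small absolute $c_0$, the hypothesis $c\le c_0\Gamma$ makes these at least $9C_1^2$ and $2C_1$, respectively. Since $\sqrt N\le2C_1/\varepsilon$, it follows that
$$2N+1\le n,\qquad \nu:=\frac{\sqrt N}{\tau A\varepsilon}\le1,\qquad \tau\ge2/\delta.\tag{11}$$

**The trap.** Define
$$\mathcal T=\{\theta\in U:\ |z|\le\delta\varepsilon/2+h(\Psi)/\sqrt N\}.$$
On $\mathcal T$ we have $|z|\le\delta\varepsilon$, so $F\ne0$ by (10). By Proposition 3 in the appendix, $\mathcal T$ contains no KKT point. Its interior points with $\Psi\notin I$ and $z<0$ are feasible. This proves the first assertion.

On $\mathcal T$, the rescaled flow $\dot\theta=-\tau\sigma(F)$ satisfies
$$\dot\xi=-\sqrt N\,s,\qquad s_j=\frac{v_j}{\nu+|v_j|},\qquad |\dot z|<1.$$
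By (10) and (11), $1/5\le\|s\|\le\sqrt2$. The last inequality of (20), in dimension two, gives $v^Ts\ge\|v\|\|s\|/\sqrt2$. Therefore
$$\frac1{60}\le\Big(\frac1{4\sqrt2}-\frac1{12}\Big)\|s\|\le\nabla\Psi^Ts\le6.\tag{12}$$

The flow points strictly inward on the radial faces. Indeed, let $e$ be the outward normal at $r=1$ or $r=3$. Then $\|v-4e\|\le13/12$ and $\|v\|\ge47/12$, so
$$4e^Ts\ge(\|v\|/\sqrt2-13/12)\|s\|>0.$$

On the upper and lower faces, $Z=|z|-h(\Psi)/\sqrt N$ has derivative
$$\dot Z=\operatorname{sign}(z)\,\dot z+h'(\Psi)\,\nabla\Psi^Ts.$$
If $\Psi\in I$, then (12) gives $\dot Z<1-1=0$. If $\Psi\notin I$, then locally $g=z$ and $\partial_zf=-1$, so $F_z=\max\{-1,cz\}$. This has the sign of $z$ and magnitude at least $\delta/2$. By (11), $\operatorname{sign}(z)\dot z\le-1/2$, and so $\dot Z\le-1/2+6/24<0$.

It remains to pass to (6). While the iterates lie in $\mathcal T$, the entries of $F_t$ are equal within each of the two blocks, and all other entries except the last are zero. The same holds for $u_t$, so $\zeta$ is constant.

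Each of the four faces above is given by a smooth inequality. By compactness, its derivative along $-\sigma(F)$ is bounded above by a negative constant on a neighborhood of that face in $\mathcal T$. By Proposition 5, the step lengths and $\|u_t-\sigma(F_t)\|$ tend to zero uniformly as $\gamma^*\to0$. For small $\gamma^*$, a step from inside such a neighborhood therefore preserves the inequality, and a step from outside it is too short to reach the face. By induction the iterates stay in $\mathcal T$. ∎

## 5. Conclusion

The QPGD convergence theorem extends to momentum, clipping, several constraints and arbitrary sets of stationary points, at every positive gain. With RMSProp scaling, a guarantee over all problems with a given large data bound requires a gain of order $\Gamma$, and that order suffices. We have not treated stochastic gradients or large learning rates. The case of Adam with several constraints, an infeasible start and $\Lambda>\sqrt c$ also remains open.

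## Appendix

Assumptions 1–3 hold throughout, with data bound $B$. The constants $C$ and $C_\eta$ may change from line to line. They never depend on $t$, on the schedule or on $\theta^{(0)}$.

Let $\lambda$ maximize $\ell_\rho(\theta,\cdot)$ on $\mathcal A_\beta$, and put $H(\theta)=\nabla L(\theta,\lambda)$. Since $\ell_\rho$ is a concave quadratic in the multiplier, every $\mu\in\mathcal A_\beta$ satisfies
$$(\lambda-\mu)^T(\mathbf g-JH/\rho)\ge0,\tag{13}$$
$$\ell_\rho(\theta,\mu)\le V(\theta)-\|\nabla L(\theta,\mu)-H\|^2/(2\rho).\tag{14}$$
By (14), $H$ does not depend on the choice of maximizer. These facts apply to $(\alpha,F)$ with $(\rho,\beta)=(c,\Lambda)$.

**Proposition 3 (Multiplier Bounds).** *On $\Omega$, every $\mu\ge0$ satisfies*
$$\mu^T\mathbf g\le B\|J^T\mu\|-\|\mu\|_1/B,\qquad \mu^T\mathbf g\le B^2g_+\|J^T\mu\|.\tag{15}$$
*Moreover,*
$$\|J^T\alpha\|\le B+cB^2g_+,\qquad \|\alpha\|_1\le(1+1/c)B^2\|J^T\alpha\|.\tag{16}$$
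*If $\Lambda>B^3$, the zeros of $F$ in $\Omega$ are exactly the KKT points.*

*Proof.* Multiplying $g_i+\nabla g_i^Td\le-1/B$ by $\mu_i$ and summing gives the first bound in (15). With $s=\min\{1,Bg_+\}$, we have
$$g_i+s\nabla g_i^Td\le(1-s)g_+-s/B\le0,$$
which gives the second bound in the same way.

Testing (13) for $\alpha$ with $\mu=0$ gives $c\,\alpha^T\mathbf g\ge\|J^T\alpha\|^2-B\|J^T\alpha\|$. Combining this with the two bounds in (15) gives (16).

If $F=0$, then (13) says that $\alpha$ maximizes $\mu^T\mathbf g$ on $\mathcal A_\Lambda$. Thus $\alpha^T\mathbf g\ge0$, and (15) gives $\|\alpha\|_1\le B^3<\Lambda$. So $\alpha$ maximizes $\mu^T\mathbf g$ over all $\mu\ge0$, which means $\mathbf g\le0$ and $\alpha^T\mathbf g=0$. Conversely, a KKT multiplier lies in $\mathcal A_{B^3}$ by (15). It satisfies (13) with $H=0$, so it is a maximizer and $F=0$. ∎

**Proposition 4 (Lyapunov Function).** *Let $\rho>0$, $\beta<\infty$ and $K=B(1+\beta)$. On $\Omega$ we have $\|H\|\le K$ and*
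$$-B+sg-\frac{B^2(1+s)^2}{2\rho}\le V\le B+\beta g_+\qquad(0\le s\le\beta).\tag{17}$$
*For $\theta$ and $\theta'=\theta+\Delta$ in $\Omega$, with $H=H(\theta)$ and any $\eta>0$,*
$$|V(\theta')-V(\theta)-H^T\Delta|\le\frac K\rho\|H\|\|\Delta\|+C\|\Delta\|^2,\tag{18}$$
$$\|H(\theta')-H\|\le\eta\|H\|+C_\eta\|\Delta\|.\tag{19}$$
*The field $F$ also satisfies (19). In particular $H$ and $F$ are continuous on $\Omega$.*

*Proof.* The upper bounds on $\|H\|$ and $V$ are immediate. For the lower bound in (17), put multiplier $s$ on a largest constraint.

For $\mu\in\mathcal A_\beta$, the map $\nabla L(\cdot,\mu)$ is $K$-Lipschitz. With $Q=\nabla L(\theta,\mu)$, this gives
$$|\ell_\rho(\theta',\mu)-\ell_\rho(\theta,\mu)-Q^T\Delta|\le\frac K\rho\|Q\|\|\Delta\|+\Big(\frac K2+\frac{K^2}{2\rho}\Big)\|\Delta\|^2.$$
Taking $\mu$ optimal at $\theta$ gives the lower estimate in (18). Next take $\mu$ optimal at $\theta'$, and write $Q=H+e$. By (14) and Young's inequality,
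$$V(\theta')-V(\theta)-H^T\Delta\le-\frac{\|e\|^2}{4\rho}+\frac K\rho\|H\|\|\Delta\|+C\|\Delta\|^2.$$
This gives the upper estimate. Comparing it with the lower one yields
$$\|e\|^2\le8K\|H\|\|\Delta\|+C\|\Delta\|^2.$$
Now (19) follows from $\|H(\theta')-H\|\le\|e\|+K\|\Delta\|$ and Young's inequality.

Finally, $\alpha$ is bounded on $\Omega$ by (16). So $F=H$ on $\Omega$ for $\rho=c$ and some finite $\beta\le\Lambda$. ∎

Let $M=\max_\Omega\|F\|$, $\Delta_t=\theta^{(t+1)}-\theta^{(t)}$ and $q=\sqrt{\max\{b_1,b_2\}}$. Define
$$R_t=\sum_{j<t}q^{t-j}\|\Delta_j\|,\qquad \kappa(r)=\min\{n,1+\tau r\}.$$

**Proposition 5 (Adam's Direction).** *For every $w\in\mathbb R^n$,*
$$\|\sigma(w)-w\|\le\tau\|w\|^2,\qquad w^T\sigma(w)\ge\frac{\|w\|^2}{1+\tau\|w\|},\qquad w^T\sigma(w)\ge\frac{\|w\|\|\sigma(w)\|}{\sqrt{\kappa(\|w\|)}}.\tag{20}$$
*If $\theta^{(0)},\dots,\theta^{(t)}\in\Omega$, then $\|u_t\|\le M$, $R_t\le\gamma^*M/(1-q)$, and for every $\eta>0$,*
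$$\|u_t-\sigma(F_t)\|\le\eta\|F_t\|+C_\eta R_t.\tag{21}$$
*In particular this error tends to zero uniformly as $\gamma^*\to0$.*

*Proof.* The first two inequalities in (20) follow coordinatewise, as does $\|\sigma(w)\|^2\le w^T\sigma(w)$. Together they give the third with $1+\tau\|w\|$ in place of $\kappa$. The sequences $w_j^2$ and $\sigma(w)_j^2$ are ordered alike, so Chebyshev's sum inequality gives
$$\|w\|^2\|\sigma(w)\|^2\le n\sum_jw_j^2\sigma(w)_j^2\le n\,(w^T\sigma(w))^2.$$
This proves (20). The bounds on $u_t$ and $R_t$ follow from $\|u_t\|\le\|\hat m_t\|\le M$.

Let $\pi_s$ be either set of weights in (6). They sum to 1, and $\sum_{s\le j}\pi_s\le q^{2(t-j)}$ for $j<t$. Minkowski's inequality gives
$$\Big(\sum_s\pi_s\|\theta^{(s)}-\theta^{(t)}\|^2\Big)^{1/2}\le\sum_{j<t}\|\Delta_j\|\Big(\sum_{s\le j}\pi_s\Big)^{1/2}\le R_t.$$
By (19), therefore,
$$\Big(\sum_s\pi_s\|F_s-F_t\|^2\Big)^{1/2}\le\frac\eta2\|F_t\|+C_\eta R_t.$$
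The left side bounds $\|\hat m_t-F_t\|$ for the first set of weights, and $\|\sqrt{\hat v_t}-|F_t|\|$ for the second. Coordinatewise,
$$|u_t-\sigma(F_t)|\le|\hat m_t-F_t|+\big|\sqrt{\hat v_t}-|F_t|\big|,$$
and (21) follows. ∎

The next proposition is the only place where the gain condition is used.

**Proposition 6 (Descent Region).** *Under the hypotheses of Theorem 1, with $C_B$ large enough, there are $\rho,\beta,\bar V$ and $a_0>0$ such that on $X=\{\theta\in\Omega:V\le\bar V+1\}$,*
$$g\le\bar g+\tfrac12,\qquad\|H\|\le C\|F\|,\qquad H^T\sigma(F)-\frac K\rho\|H\|\|\sigma(F)\|\ge a_0\|F\|^2.\tag{22}$$
*For small $\gamma^*$, the iterates stay in $\Omega$ up to and including a time $t_0$ with $V(\theta^{(t_0)})\le\bar V$ and $\sum_{t<t_0}\gamma_t\le C$.*

*Proof.* We begin with an observation. Suppose that
$$\beta\ge12B\qquad\text{and}\qquad K^2\le\rho\beta/2.\tag{23}$$
Then we may take $\bar V=B+\beta\bar g$ and $t_0=0$. On $X$, (17) with $s=\beta$ gives $\beta g\le\beta\bar g+2B+1+\beta/4$, so $g\le\bar g+1/2$.

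**Case 1:** $52B^6\tau(1+c)\le1$. Take
$$\beta=\min\{\Lambda,(12+c)B^5\},\qquad \rho=\max\{c,K^2,4K^2/c\}.$$
Then (23) holds and $\tau K\le1/4$. Let $\lambda$ be a maximizer in (8). We claim that on $\Omega$,
$$(\lambda-\alpha)^T\mathbf g\ge(\|H\|^2-\|F\|^2)/(2\rho).\tag{24}$$
If $\|\alpha\|_1\le\beta$, then (13) with $\mu=\alpha$ bounds the left side below by $(H-F)^TH/\rho$, which suffices. Otherwise $\beta=(12+c)B^5$, and (15) and (16) give
$$-\alpha^T\mathbf g\ge(12+c)B^4-B(B+cB^3)\ge1.$$
Also, (13) with $\mu=0$ gives $\lambda^T\mathbf g\ge(\|H\|^2-B^2)/(2\rho)$. Since $\rho\ge B^2$, adding these proves (24).

Now test (13) for $\alpha$ with $\mu=\lambda$. This gives $(H-F)^TF\ge c(\lambda-\alpha)^T\mathbf g$, and hence
$$H^TF\ge\frac12\|F\|^2+\frac c{2\rho}\|H\|^2.$$
In particular $\|H\|\le(2\rho/c)\|F\|$. By (20), $\|\sigma(F)\|\le\|F\|$ and Young's inequality,
$$H^T\sigma(F)-\frac K\rho\|H\|\|\sigma(F)\|\ge\Big(\frac12-\tau K-\frac{K^2}{2c\rho}\Big)\|F\|^2\ge\frac18\|F\|^2.$$

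**Case 2:** $52B^6\tau(1+c)>1$. Let $B_1=16B^8$, and take
$$\rho=c,\qquad\beta=\min\{\Lambda,B_1\sqrt c\}.$$
If $\tau\ge1$, then $\Gamma\ge1$ and $c>C_B$. If $\tau<1$, then $\Gamma=\tau^2$ and $c(1+c)^2>C_B/(52B^6)^2$. Either way, a large $C_B$ forces a large $c$.

Checking each of the four entries of (7), we obtain for $C_B\ge1$
$$\beta^2\kappa(\beta)\le B_1^2c+\min\{B_1^2cn,\ B_1^3c^{3/2}\tau,\ \Lambda^2n,\ \Lambda^3\tau\}\le c^2\Big(\frac{B_1^2}c+\frac{B_1^3}{\sqrt{C_B}}\Big).$$
We can therefore fix $C_B$, in terms of $B$ alone, so that
$$\sqrt c\ge128B^{10},\qquad\beta^2\kappa(\beta)\le c^2/(32B^4).\tag{25}$$
Since $K\le2B\beta$, this gives $(K/c)^2\kappa(K)\le1/4$. Wherever $H=F$, (20) then gives the last two inequalities of (22), with $a_0=1/(2+2\tau K)$. It remains to show that $H=F$ and $g\le\bar g+1/2$ on $X$, and to find $t_0$.

**Case 2i:** $\beta=\Lambda$. Here $H=F$ by definition. Also $K^2\le64B^{10}\sqrt c\,\beta\le c\beta/2$, so (23) applies.

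**Case 2ii:** $\beta=B_1\sqrt c<\Lambda$. Take $\bar V=3B^4$. On $X$, (17) with $s=\sqrt c$ gives $\sqrt c\,g\le7B^4$, so $g\le1/2$. By (16),
$$\|\alpha\|_1\le2B^2(B+7B^6\sqrt c)\le\beta.$$
Thus $\alpha$ is a maximizer in (8), and $H=F$ on $X$.

Wherever $g\le c^{-1/2}$, the second bound in (15) gives
$$V\le B+\frac{B^2(\|H\|+B)}{\sqrt c}-\frac{\|H\|^2}{2c}\le B+B^3+\frac{B^4}2\le\bar V.$$
So it suffices for the iterates to reach $\{g\le c^{-1/2}\}$. If $\theta^{(0)}$ is not in this set, the hypotheses of Theorem 1 force $p=1$, because $\tau>0$ and $\Lambda>\sqrt c$.

Let $Y=\{c^{-1/2}\le g\le\bar g\}$. We claim that $\|F\|\ge\sqrt c/B$ on $Y$. If $\alpha<\Lambda$, this follows from $\nabla g^TF\ge cg$. If $\alpha=\Lambda$, it follows from (16), which gives $\|\alpha\nabla g\|\ge8B^6\sqrt c$.

The function $\kappa(r)/r^2$ is decreasing, so (25) gives
$$\frac{\kappa(\|F\|)}{\|F\|^2}\le\frac{B^2\kappa(\beta)}{c}\le\frac1{4B^2}\quad\text{on }Y.$$
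By (20), $B\|\sigma(F)\|\le F^T\sigma(F)/2$ there. Hence
$$\alpha\nabla g^T\sigma(F)=(F-\nabla f)^T\sigma(F)\ge F^T\sigma(F)/2>0.$$
By compactness, $\nabla g^T\sigma(F)\ge a_1$ on $Y$ for some $a_1>0$. For small $\gamma^*$, Proposition 5 shows that each step from $Y$ lowers $g$ by at least $a_1\gamma_t/2$. The iterates therefore stay in $\{g\le\bar g\}$ until they reach $\{g\le c^{-1/2}\}$, at a time $t_0$ with $\sum_{t<t_0}\gamma_t\le2\bar g/a_1+\gamma^*$. ∎

**Proof of Main Result (Theorem 1).** Take the parameters of Proposition 6, and set
$$E_t=V(\theta^{(t)})+R_t^2,\qquad W_t=\|F_t\|+R_t.$$

*Part 1.* For small $\gamma^*$ we have $E_{t_0}\le\bar V+1$. Suppose that $t\ge t_0$, that all iterates so far lie in $\Omega$, and that $E_t\le\bar V+1$. Then $\theta^{(t)}\in X$. Since $g\le\bar g+1/2$ on $X$ and $\|\Delta_t\|\le\gamma^*M$, the next iterate lies in $\Omega$ for small $\gamma^*$.

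By (18), (21) and (22),
$$V(\theta^{(t+1)})\le V(\theta^{(t)})-a_0\gamma_t\|F_t\|^2+C\gamma_t\|F_t\|\big(\eta\|F_t\|+C_\eta R_t\big)+C\|\Delta_t\|^2,$$
with $C$ independent of $\eta$. Fix $\eta$ with $C\eta\le a_0/4$. By (21), $\|\Delta_t\|\le C\gamma_tW_t$. Since $R_{t+1}=q(R_t+\|\Delta_t\|)$, convexity gives
$$R_{t+1}^2\le qR_t^2+\|\Delta_t\|^2/(1-q).$$
Adding the two estimates and using Young's inequality, we obtain for small $\gamma^*$
$$E_{t+1}-E_t\le-\gamma_t\Big(\frac{a_0}2-C\gamma_t\Big)\|F_t\|^2-(1-q-C\gamma_t)R_t^2\le-\frac{a_0}8\gamma_tW_t^2.\tag{26}$$
This closes the induction. The function $V$ is bounded below on $\Omega$, and $\sum_{t<t_0}\gamma_t\le C$. Summing (26) therefore proves Part 1.

*Part 2.* Since $\sum_t\gamma_t=\infty$, Part 1 gives $\liminf\|F_t\|=0$. Suppose that $\limsup\|F_t\|>2\delta>0$. Then there are infinitely many disjoint time intervals on which $\|F_t\|$ starts above $2\delta$ and stays at least $\delta$ until it drops below $\delta$ at the end. Since $F$ is uniformly continuous and $\|\Delta_t\|\le M\gamma_t$, the sum of $\gamma_t$ over each interval is at least a fixed positive number. This contradicts Part 1.

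Hence $F_t\to0$, and every limit point is a KKT point by Proposition 3. It also follows that $\hat m_t$, $\Delta_t$ and $R_t$ tend to zero. A bounded sequence with vanishing steps has a connected limit set, and a countable connected subset of $\mathbb R^n$ is a single point.

*Part 3.* We follow the finite-length argument of Absil et al. (2005) and Bolte et al. (2014). Define $E(\theta,R)=V(\theta)+R^2$ on $\Omega\times\mathbb R$, and $E=+\infty$ elsewhere. This function is lower semicontinuous and definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. It equals $E^*=\lim E_t$ on the compact limit set of $(\theta^{(t)},R_t)$.

We use the Kurdyka–Łojasiewicz inequality for such functions (Bolte et al., 2007), in the uniform form of Bolte et al. (2014, Lemma 6). It provides $\delta>0$ and a continuous concave function $\psi$ on $[0,\delta)$, with $\psi(0)=0$ and $\psi'>0$ on $(0,\delta)$, such that
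$$\psi'(E-E^*)\operatorname{dist}(0,\partial E)\ge1$$
at all points within $\delta$ of the limit set where $0<E-E^*<\delta$. Here $\partial$ is the limiting subdifferential.

By (18) and the continuity of $H$, at interior points of $\Omega$ the set $\partial V$ is nonempty and its elements have norm at most $(1+K/\rho)\|H\|$. So (22) gives $\operatorname{dist}(0,\partial E(\theta^{(t)},R_t))\le CW_t$ for $t\ge t_0$.

If $E_t=E^*$ for some $t\ge t_0$, then (26) shows that the iterates are eventually constant. Otherwise, for all large $t$, concavity and (26) give
$$\psi(E_t-E^*)-\psi(E_{t+1}-E^*)\ge\frac{a_0\gamma_tW_t}{8C}.$$
Since $\|\Delta_t\|\le C\gamma_tW_t$, summation gives $\sum_t\|\Delta_t\|<\infty$. The limit is a KKT point by Part 2. ∎
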